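\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CL}{C_{\mathrm{LPT}}}
\newcommand{\rL}{\rho_{\mathrm{LPT}}}

\title{The Exact LPT Ratio and an Approximation Scheme for Two Identical
Machines with a Server and Equal Loading--Unloading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the makespan problem on two identical machines in which one server
loads every job and unloads it as soon as its processing ends. All times are
positive integers. When every server operation takes the same time \(s\ge2\),
Hasani and Werner placed the worst-case ratio of the longest-processing-time
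rule (LPT) between \((11s+2)/(8s+1)\) and \((13s-2)/(8s)\) and asked for its
exact value. We prove that it is \(3/2\) for every \(s\ge2\), and that no
instance attains this supremum. The same holds for a common loading time
\(s\ge2\) and any common unloading time \(t\le s\). For \(t>s\) and \(t\ge3\),
the ratio exceeds \(3/2\). We also give an efficient polynomial-time
approximation scheme for arbitrary common loading and unloading times that are
part of the input. This problem is known to be strongly NP-hard, so it has no
fully polynomial scheme unless \(\mathrm P=\mathrm{NP}\).
\end{abstract}

\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server;
Worst-case analysis; Approximation scheme.

\section{Introduction}
\label{sec:introduction}

When parallel machines are tended by one robot or operator, balancing their
loads is only part of the scheduling task. If a finished part has to be removed
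at once, then starting a job also commits the server to a fixed interval in the
future. A machine may have to stand empty because that interval is already
taken.

We study this situation for two identical machines. Job \(J_j\) is loaded for
\(s\) time units, processed for \(p_j\) time units, and unloaded for \(t\) time
units, with no pause between these operations. It holds its machine throughout
and needs the server for the first and the last operation. The problem of
minimising the makespan is written \(P2,S1\mid s_j=s,\,t_j=t\mid C_{\max}\).
The case of main interest is \(t=s\). The longest-processing-time rule (LPT)
takes the jobs in non-increasing order of \(p_j\) and appends each one, as early
as the server allows, to the machine that becomes free first. Its worst-case
ratio is denoted by \(\rL(s,t)\).

Earlier work falls into three groups, according to the role of the server.
Without a server, the analysis of LPT goes back to \citet{graham1969}, whose
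bound for two machines is \(7/6\). For a server that only loads, the basic
complexity results are due to \citet{kravchenko1997}, \citet{hall2000}, and
\citet{brucker2002}.

The third group includes unloading. For two machines and \(s=t=1\),
\citet{jiang2015} obtained the tight ratios \(12/7\) for list scheduling and
\(4/3\) for LPT. \citet{jiang2017} treated unit operations with separate loading
and unloading servers, and \citet{hw-unit} treated unit operations with one
server and at least three machines. Formulations, lower bounds, and heuristics
for job-dependent server times were developed by \citet{elidrissi2023}.

The closest work is that of \citet{hw} on the case \(t=s\). They proved strong
NP-completeness when \(s\) is part of the input. For \(s\ge2\), they showed that
list scheduling has ratio \(2\), that LPT has ratio \((11s-3)/(8s-2)\) on
instances with all \(p_j\ge s\), and that in general
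\begin{equation}
\frac{11s+2}{8s+1}\le\rL(s,s)\le\frac{13s-2}{8s}.
\label{eq:known}
\end{equation}
They left open the exact value, and also whether jobs with \(p_j<s\) raise the
ratio above \(11/8\) as \(s\to\infty\). We know of no better guarantee than
\eqref{eq:known} for any polynomial-time algorithm on unrestricted instances
with \(t=s\ge2\).

This paper makes two contributions. First, we answer both questions by proving
\[
\rL(s,t)=\frac32\qquad\text{for all integers } s\ge2 \text{ and } 1\le t\le s.
\]
For \(t=s\), this raises the lower bound in \eqref{eq:known} for every
\(s\ge2\) and lowers the upper bound for every \(s\ge3\). More precisely, for
\(t\le s\) the LPT makespan and the optimum satisfy \(2\CL\le3C^*-1\), and
equality occurs for every \(t=s\ge3\). The condition \(t\le s\) cannot be
dropped, since the ratio exceeds \(3/2\) whenever \(t>s\) and \(t\ge3\).

The proof uses two ideas of \citet{hw}: cutting the LPT schedule into blocks,
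and adding a machine-load bound to a short-job bound. The additional step is to
keep track of the slack in these two bounds. We show that the one block which
they may fail to pay for forces enough slack in an optimal schedule.

Second, we show that a polynomial-time algorithm can achieve the ratio
\(1+\varepsilon\) for every fixed \(\varepsilon>0\), with arbitrary \(s\) and
\(t\) given in the input. The algorithm is an efficient polynomial-time
approximation scheme (EPTAS), that is, the degree of its running time does not
depend on \(\varepsilon\). It rests on a description of schedules as chains of
overlapping jobs, which turns the exact timing constraints into packing
inequalities. To this description we apply three standard tools: removal of a
light class of medium jobs \citep{sevastianov1998}, a two-sided form of linear
grouping \citep{vega1981}, and integer programming in fixed dimension, as in
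\citet{alon1998}.

Section~\ref{sec:prelim} introduces chains and the lower bounds.
Section~\ref{sec:lpt} determines the LPT ratio. Section~\ref{sec:scheme}
presents the approximation scheme, whose rounding step is proved in the
appendix. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Problem definition and preliminaries}
\label{sec:prelim}

An instance consists of positive integers \(s,t,p_1,\ldots,p_n\). Put
\[
\sigma=s+t,\qquad e_j=p_j+\sigma,\qquad E=\sum_{j=1}^n e_j .
\]
We call \(e_j\) the \emph{execution length} of \(J_j\), and write \(e(X)\) for
the total execution length of a job or a set of jobs \(X\). If \(J_j\) starts at
time \(S_j\ge0\), its \emph{span} is \([S_j,S_j+e_j)\) and its \emph{window} is
\([S_j+s,S_j+s+p_j)\). The parts of the span before and after the window are its
loading and its unloading. A schedule is feasible if the spans on each machine
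are disjoint and all \(2n\) server operations are disjoint. Two consequences are
used throughout:
\begin{itemize}
\item no three spans have a common point;
\item a server operation that meets the span of another job lies inside the
window of that job.
\end{itemize}

Feasibility is expressed by inequalities \(S_j-S_i\ge d\) with integral \(d\),
so it is preserved when all start times are rounded down. We may therefore allow
real start times, and the optimal makespan \(C^*\) is an integer. The optimum
for a subset \(X\) of the jobs is denoted by \(C^*(X)\). Clearly
\(C^*(X)\le C^*\) and \(E/2\le C^*\le E\).

A \emph{chain} consists of distinct jobs \(B_1,\ldots,B_k\), called
\emph{carriers}, a partition of the other jobs into possibly empty sets
\(N_1,\ldots,N_k\) of \emph{nested} jobs, and \emph{overlaps}
\(o_0,\ldots,o_k\in\{0\}\cup[\sigma,\infty)\), such that \(o_0=o_k=0\) and
\begin{equation}
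\max\{s,o_{i-1}\}+e(N_i)+\max\{t,o_i\}\le e(B_i),
\qquad i=1,\ldots,k.
\label{eq:chain}
\end{equation}
Its \emph{value} is \(\sum_{i=1}^k(e(B_i)-o_i)\). Schedules of this shape occur
in the strong NP-hardness proof of \citet{hw}. The next lemma shows that they
suffice for every instance.

\begin{lemma}[Chain representation]
\label{lem:chain}
A chain can be converted in linear time into a feasible schedule whose makespan
is the value of the chain. The minimum value of a chain is \(C^*\).
\end{lemma}

\begin{proof}
Call the first \(\max\{s,o_{i-1}\}\) time units of the span of \(B_i\) its head,
and the last \(\max\{t,o_i\}\) time units its tail.

Given a chain, put the carriers on alternate machines. Start \(B_1\) at time
\(0\), and start \(B_{i+1}\) exactly \(o_i\) time units before \(B_i\)
completes. Run the jobs of \(N_i\) consecutively on the machine not used by
\(B_i\), beginning when the head of \(B_i\) ends. By \eqref{eq:chain}, they are
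finished when the tail begins. If \(o_i=0\), the tail of \(B_i\) and the head of
\(B_{i+1}\) are two consecutive server operations. If \(o_i\ge\sigma\), they are
the same interval, and its only server operations are the loading of
\(B_{i+1}\) at the beginning and the unloading of \(B_i\) at the end. These are
disjoint. Hence the schedule is feasible, and its makespan is the value of the
chain.

Conversely, take an optimal schedule. Let \(B_1,\ldots,B_k\) be the jobs with
inclusion-maximal spans, ordered by start time and hence also by completion
time. Put every other job into a set \(N_i\) such that the span of \(B_i\)
contains its span. For \(0<i<k\), let \(o_i\) be the length of the intersection
of the spans of \(B_i\) and \(B_{i+1}\). A nonempty intersection contains the
loading of \(B_{i+1}\) and the unloading of \(B_i\), so its length is at least
\(\sigma\).

The head of \(B_i\) ends with the loading of \(B_i\) or the unloading of
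\(B_{i-1}\). Its tail begins with the unloading of \(B_i\) or the loading of
\(B_{i+1}\). In each of the four combinations the first operation precedes the
second. For the pair \(B_{i-1},B_{i+1}\) this holds because no three spans meet,
and in the other combinations it follows from the order of the carriers. Thus
head and tail are disjoint. The jobs of \(N_i\) lie in the window of \(B_i\) and
overlap no job except \(B_i\). They are therefore disjoint from one another,
from the head, and from the tail, which gives \eqref{eq:chain}. Finally,
\(B_{i+1}\) starts at least \(e(B_i)-o_i\) time units after \(B_i\), so the
value of the chain is at most \(C^*\).
\end{proof}

A job is \emph{long} if \(p_j\ge s\) and \emph{short} otherwise. Define
\[
w_j=\begin{cases}\sigma,&J_j\text{ long},\\ e_j,&J_j\text{ short},\end{cases}
\qquad W=\sum_{j=1}^n w_j .
\]
A \emph{component} of a schedule is a connected component of the graph in which
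two jobs are adjacent when their spans intersect. Time is \emph{uncovered} if it
belongs neither to a server operation nor to the span of a short job. The
following lemma refines Lemmas~1 and~2 of \citet{hw}.

\begin{lemma}[Lower bounds with slack]
\label{lem:lower}
Let \(t\le s\). Suppose that an optimal schedule has \(\kappa\) components and
\(F\) units of uncovered time in \([0,C^*)\). Then
\begin{align}
2C^*&\ge E+\kappa\sigma,\label{eq:load}\\
3C^*&\ge E+W+s.\label{eq:weak}
\end{align}
If no job satisfies \(t\le p_j<s\), then also
\begin{equation}
3C^*\ge E+W+\kappa\sigma+F.
\label{eq:strong}
\end{equation}
\end{lemma}

\begin{proof}
One machine is empty during the first loading and during the last unloading of
each component. This gives \eqref{eq:load}.

Consider the server operations of the long jobs together with the spans of the
short jobs. These intervals have total length \(W\). No loading fits into the
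window of a short job, so no other job starts during its span. In particular,
the spans of short jobs are pairwise disjoint. Two of our intervals can
therefore meet only if an unloading lies in the window of a short job \(J_j\),
and this requires \(t\le p_j<s\). If there is no such job, then \(C^*=W+F\), and
adding \eqref{eq:load} gives \eqref{eq:strong}.

In general, after an unloading in the window of a short job, the other machine
stays empty until the short job completes. The component ends at that moment.
Each component thus has at most one such unloading, and \(C^*\ge W-\kappa t\).
Adding \eqref{eq:load} gives \(3C^*\ge E+W+\kappa s\), which implies
\eqref{eq:weak}.
\end{proof}

\section{The longest-processing-time rule}
\label{sec:lpt}

We use the rule exactly as in \citet{hw}. Number the jobs so that
\(p_1\ge\cdots\ge p_n\). Each job in turn goes to a machine with the smallest
current completion time. It starts at the first moment, from that time on, at
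which its two server operations avoid all those already scheduled. Let \(\CL\)
be the resulting makespan, and let \(\rL(s,t)\) be the supremum of \(\CL/C^*\)
over all instances with the given \(s\) and \(t\).

\subsection{Insertions and blocks}

After a job has been scheduled, let \(c\) be the current makespan. Let \(u\) be
the later of two times: the smaller machine completion time, and the end of the
loading of the job just scheduled. Put \(r=c-t-u\). The next lemma extends the
clean-state insertion lemma of \citet{hw} to arbitrary \(s\) and \(t\).

\begin{lemma}[Insertion]
\label{lem:insert}
After every step, \(r\ge0\), the next job cannot start before \(u\), and the
only server operation meeting \([u,\infty)\) is \([c-t,c)\). A next job with
processing time \(p\) and execution length \(e\) produces the following new
values \(u',c',r'\).
\begin{enumerate}
\item[(a)] If \(e\le r\), it starts at \(u\), and \((u',c')=(u+e,c)\).
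\item[(b)] If \(e>r\), \(r\ge s\), and \(p\ge t\), it starts at \(u+\delta\),
where
\[
\delta=\max\{0,r+t-s-p\}<2t,
\]
and \((u',c')=(c,u+\delta+e)\). If \(\delta>0\), then \(r'=0\).
\item[(c)] Otherwise it starts at \(c\), with \((u',c')=(c+s,c+e)\) and
\(r'=p\).
\end{enumerate}
In particular, case (c) applies whenever \(r<s\).
\end{lemma}

\begin{proof}
The three assertions hold after the first job, where \((u,c)=(s,e_1)\). Assume
that they hold at some step. If \(e\le r\), the next job fits between \(u\) and
the pending unloading, which is case (a).

Let \(e>r\). The job cannot complete before the pending unloading. A start at
\(u+\delta<c\) is therefore feasible exactly when that unloading lies in the new
window, that is, when
\[
\delta\ge0,\qquad \delta+s\le r,\qquad \delta+s+p\ge r+t.
\]
This system is solvable if and only if \(r\ge s\) and \(p\ge t\). Its least
solution is the one in (b), and \(r<p+s+t\) gives \(\delta<2t\). Moreover,
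\(r'=\delta+s+p-r-t\ge0\), with equality if \(\delta>0\). If the system has no
solution, the job starts at \(c\), which is case (c).

In cases (a) and (b), \(u'\) is the smaller machine completion time. In case
(c), that time is \(c\), and the server is busy in \([c,u')\). In all three
cases only the last unloading meets \([u',\infty)\). The assertions are thus
preserved.
\end{proof}

The first job, and every job inserted by case (c), begins a new \emph{block}.
The blocks occupy consecutive time intervals. For a block \(Q\), let \(L(Q)\) be
the length of its interval, \(r(Q)\) the value of \(r\) after its last
insertion, and \(\delta(Q)\) the sum of its delays \(\delta\) from case (b). A
positive delay leaves \(r=0\) and ends the block. Hence
\begin{equation}
\delta(Q)=0,\qquad\text{or}\qquad r(Q)=0\ \text{ and }\ \delta(Q)<2t.
\label{eq:either}
\end{equation}
Measure time from the start of \(Q\). After its first job, \(u+c\) equals \(s\)
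plus the execution length of that job. Each further insertion increases \(u+c\)
by the execution length of the new job plus its delay. Since \(2c=u+c+r+t\), we
obtain
\[
2L(Q)=e(Q)+\sigma+\delta(Q)+r(Q).
\]
Define the \emph{excess} of \(Q\) by
\[
x(Q)=\sigma+\delta(Q)+r(Q)-\sum_{J_j\in Q}w_j .
\]
Summation over the blocks gives
\begin{equation}
2\CL=E+W+\sum_Q x(Q).
\label{eq:identity}
\end{equation}
Call a block \emph{wide} if \(r(Q)\ge s\). By \eqref{eq:either}, a wide block
has \(\delta(Q)=0\).

\begin{lemma}[Block estimates]
\label{lem:blocks}
Let \(t\le s\).
\begin{enumerate}
\item[(i)] A block that begins with a short job has no other job. It is not
wide, and its excess is zero.
\item[(ii)] A block that begins with a long job and is not wide has negative
excess.
\item[(iii)] If a wide block \(Q\) is followed by a job \(J_b\), then
\(p_b<t\) and \(r(Q)<e_b<\sigma+t\). No later block is wide.
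\end{enumerate}
\end{lemma}

\begin{proof}
If a block begins with a short job \(J_j\), then \(r=p_j<s\), so the block ends
there. Its excess is \(\sigma+p_j-e_j=0\). This proves (i).

A block consisting of one long job is wide. A block as in (ii) therefore has at
least two jobs, and their weights sum to at least \(2\sigma\). By
\eqref{eq:either}, \(\delta(Q)+r(Q)<\max\{2t,s\}\le\sigma\). Hence \(x(Q)<0\).

In (iii), job \(J_b\) is inserted by case (c) although \(r(Q)\ge s\). This
forces \(e_b>r(Q)\) and \(p_b<t\). By the LPT order, \(J_b\) and all later jobs
are short, so (i) applies to every later block.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[LPT guarantee]
\label{thm:upper}
For all integers \(1\le t\le s\), every instance satisfies
\[
2\CL\le3C^*-1.
\]
\end{theorem}

\begin{proof}
Both makespans are integers, so it suffices to prove \(2\CL<3C^*\). Delete all
jobs that come later in the list than the job that completes last. This leaves
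\(\CL\) unchanged and does not increase \(C^*\). We may thus assume that \(J_n\)
completes last. Since LPT is optimal for one job, assume also that \(n\ge2\).

At the end of the run, \(u\) is not earlier than the end of the loading of
\(J_n\), and \(c-t\) is the start of its unloading. The last block therefore has
\(r\le p_n\). By Lemma~\ref{lem:blocks}, at most one block is wide, and every
other block has non-positive excess.

\paragraph{Case 1: no block is wide.}
By \eqref{eq:identity} and \eqref{eq:weak}, \(2\CL\le E+W<3C^*\).

\paragraph{Case 2: the last block \(Q\) is wide.}
Here \(p_n\ge r(Q)\ge s\), so all jobs are long and \(W=n\sigma\). We have
\(x(Q)\le p_n-(|Q|-1)\sigma\). Since \(n\ge2\), either \(|Q|\ge2\) or there is
an earlier block, whose excess is negative. Hence
\[
2\CL<E+W+p_n .
\]
If \(p_n\le\sigma\), the right-hand side is at most \(3C^*\) by
\eqref{eq:strong}. If \(p_n>\sigma\), then \(e_n>2\sigma\), and
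\[
\frac E2\ge\frac{ne_n}{2}\ge e_n+(n-2)\sigma=W+p_n-\sigma .
\]
Together with \eqref{eq:load}, this gives \(2\CL<\frac32E+\sigma<3C^*\).

\paragraph{Case 3: the wide block \(Q\) is not last and has at least two jobs.}
Lemma~\ref{lem:blocks}(iii) gives \(x(Q)\le r(Q)-\sigma<t\le s\). Thus
\(2\CL<E+W+s\le3C^*\) by \eqref{eq:weak}.

\paragraph{Case 4: the wide block is not last and consists of one job \(J_a\).}
By Lemma~\ref{lem:blocks}(iii),
\begin{equation}
s\le p_a<e_{a+1}<\sigma+t,\qquad p_{a+1}<t.
\label{eq:critical}
\end{equation}
The jobs \(J_1,\ldots,J_a\) are long, and all others have processing times below
\(t\). Hence \eqref{eq:strong} applies, and no server operation fits into the
window of a short job. The wide block has excess \(p_a\), so
\begin{equation}
2\CL\le E+W+p_a,\qquad\text{with strict inequality if }a>1.
\label{eq:case4}
\end{equation}

Fix an optimal schedule. If it has \(\kappa\ge2\) components, then
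\(\kappa\sigma>p_a\), and \eqref{eq:strong} completes the proof. Assume that
\(\kappa=1\).

We claim that no short job overlaps \(J_a\) in this schedule. Suppose that a
short job \(J\) does. Its span meets no server operation of another job, so it
lies in the window of \(J_a\). Since \(e(J)>\sigma\) and \(p_a<\sigma+t\), that
window has no room for any further server operation. A third job overlapping
\(J_a\) would therefore contain the whole span of \(J_a\), and three spans would
meet. Thus \(J_a\) and \(J\) form a component, and so they are the only jobs.
Then \(J=J_{a+1}\), which does not fit into the window of \(J_a\) by
\eqref{eq:critical}. This proves the claim.

Since \(\kappa=1\), some job overlaps \(J_a\). By the claim it is long, and
therefore \(a>1\). The server operations in the window of \(J_a\) all belong to
the other machine, so loadings and unloadings alternate among them. Three of
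them would take at least \(\sigma+t>p_a\) time units. Their total length is
consequently at most \(\sigma\). By the claim, the rest of the window is
uncovered, and \(F\ge p_a-\sigma\). Now \eqref{eq:strong} and \eqref{eq:case4}
give
\[
3C^*\ge E+W+\sigma+F\ge E+W+p_a>2\CL .\qedhere
\]
\end{proof}

\subsection{Lower-bound constructions}

The tight example for list scheduling in \citet{hw} hides many short jobs inside
one long job, and LPT solves that example optimally. With two equal long jobs,
however, LPT runs the long jobs side by side and leaves no room for the short
ones.

\begin{theorem}[Exact LPT ratio]
\label{thm:exact}
For all integers \(s\ge2\) and \(1\le t\le s\),
\[
\boxed{\rL(s,t)=\frac32,}
\]
and no instance attains this supremum.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, every instance has a ratio below \(3/2\). For
\(k\ge1\), take two jobs with processing time \(k(\sigma+1)\) and \(2k\) jobs
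with processing time \(1\). Use the two long jobs as carriers with zero overlap,
and nest \(k\) short jobs in each. Lemma~\ref{lem:chain} gives
\[
C^*\le2k(\sigma+1)+2\sigma .
\]
LPT inserts the second long job by case (b) with \(\delta=0\). This leaves
\(c=k(\sigma+1)+\sigma+s\) and \(r=s-t<s\). Since \(1<s\), each remaining job
forms its own block. Therefore
\[
\frac{\CL}{C^*}\ge
\frac{3k(\sigma+1)+\sigma+s}{2k(\sigma+1)+2\sigma},
\]
which tends to \(3/2\) as \(k\to\infty\).
\end{proof}

The next proposition shows that the additive constant in
Theorem~\ref{thm:upper} cannot be improved and that the hypothesis \(t\le s\)
cannot be removed.

\begin{proposition}
\label{prop:sharp}
If \(t=s\ge3\), some instance satisfies \(2\CL=3C^*-1\). If \(t>s\) and
\(t\ge3\), then
\[
\rL(s,t)\ge\frac{9\sigma+5}{6\sigma+3}>\frac32 .
\]
\end{proposition}

\begin{proof}
Let \(t=s\ge3\) and \(M=(2s-1)(2s+1)\). Take jobs \(J_1,J_2,J_3\) with
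processing times \(M+3s-1\), \(M+s\), and \(2s\). Add \(2s-1\) jobs with
processing time \(2\) and \(2s-1\) jobs with processing time \(1\). Form a chain
with carriers \(J_1,J_3,J_2\) and inner overlaps \(2s\). Nest the jobs with
processing time \(2\) in \(J_1\), and those with processing time \(1\) in
\(J_2\). Then \eqref{eq:chain} holds with equality, and \(C^*\le2M+8s-1\).

LPT inserts \(J_2\) with delay \(2s-1\), so the first block ends at \(M+6s-1\).
Job \(J_3\) begins a new block and leaves \(r=2s\). Each later job has \(e>2s\)
and \(p<t\), and is inserted by case (c). Hence
\[
\CL=(M+6s-1)+4s+(2M+2s-1)=3M+12s-2 .
\]
Thus \(2\CL\ge3C^*-1\), and Theorem~\ref{thm:upper} gives equality.

Now let \(t>s\) and \(t\ge3\). Take six jobs with processing times
\[
2\sigma+2,\qquad \sigma+t+1,\qquad \sigma,\qquad s,\qquad 2,\qquad 1 .
\]
Use the fourth, first, third, and second of them as carriers, in this order,
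with inner overlaps \(\sigma\). Nest the fifth job in the first and the sixth in
the second. Again \eqref{eq:chain} holds with equality, and
\(C^*\le6\sigma+3\). LPT inserts the second job with delay \(t+1\), so the first
block ends at \(3\sigma+t+2\). The third job begins a new block and leaves
\(r=\sigma\). The other three jobs have \(e>\sigma\) and \(p<t\), and are
inserted by case (c). Therefore
\[
\CL=(3\sigma+t+2)+2\sigma+(3\sigma+s+3)=9\sigma+5 .\qedhere
\]
\end{proof}

\section{An approximation scheme}
\label{sec:scheme}

In this section, \(s\) and \(t\) are arbitrary positive integers given in the
input. Fix \(\varepsilon\in(0,1]\) and put \(q=\lceil44/\varepsilon\rceil\). The
letter \(f\) denotes a computable function, and all constants in the
\(O\)-notation are absolute. Running times count arithmetic operations on
numbers of \(O(\log E+q\log q)\) bits.

\subsection{Separation of the huge jobs}

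The intervals \((q^i\sigma,q^{i+1}\sigma]\), \(i=1,\ldots,q\), are disjoint. We
can therefore choose \(\lambda=q^i\sigma\) with \(1\le i\le q\) such that the
\emph{medium} jobs, those with \(\lambda<e_j\le q\lambda\), have total execution
length at most \(E/q\). Let \(\mathcal O\) be the set of \emph{ordinary} jobs,
with \(e_j\le\lambda\), and let \(H\) be the set of \emph{huge} jobs, with
\(e_j>q\lambda\). For \(h=|H|\), we have
\begin{equation}
h\lambda\le E/q.
\label{eq:fewhuge}
\end{equation}

Let \(P^*\) be the minimum of \(\max\{e(H_1),e(H_2)\}\) over all partitions
\(H=H_1\cup H_2\). Following \citet{graham1969}, partition the \(\min\{q,h\}\)
longest huge jobs optimally and add each remaining one to the currently lighter
part. Each remaining job has length at most \(E/q\) and joins a part of load at
most \(P^*\). We fix the resulting partition, which satisfies
\[
P:=\max\{e(H_1),e(H_2)\}\le P^*+E/q .
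\]
Define
\[
\varphi(V)=\max\Bigl\{P,\ \frac{e(H)+V}{2},\ V\Bigr\},
\qquad
Z^*=\min_{X\subseteq\mathcal O}
\bigl\{\varphi(e(X))+C^*(\mathcal O\setminus X)\bigr\}.
\]
Here \(X\) stands for the ordinary jobs that are run alongside the huge ones.
The function \(\varphi\) is non-decreasing and \(1\)-Lipschitz.

\begin{lemma}[Separation]
\label{lem:separate}
We have \(Z^*\le C^*+3E/q\). For every \(X\subseteq\mathcal O\), a feasible
schedule of \(H\cup X\) with makespan at most \(\varphi(e(X))+13E/q\) can be
found in \(O(n)\) time.
\end{lemma}

\begin{proof}
In an optimal schedule of all jobs, let \(U\) be the union of the spans of the
huge jobs and \(|U|\) its length. Let \(X\) consist of the ordinary jobs whose
spans lie in \(U\). At every moment of \(U\), some machine holds a huge job.
Hence
\[
|U|\ge P^*,\qquad 2|U|\ge e(H)+e(X),\qquad |U|\ge e(X),
\]
and so \(\varphi(e(X))\le|U|+E/q\). An ordinary span that meets \(U\) without
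lying in it has an endpoint of a huge span in its interior. Each such endpoint
accounts for at most one job, so there are at most \(2h\) of these jobs. The
other jobs of \(\mathcal O\setminus X\) avoid \(U\), and they remain feasibly
scheduled when \(U\) is cut out of the time axis. Appending the exceptional jobs
one after another gives
\[
C^*(\mathcal O\setminus X)\le C^*-|U|+2h\lambda .
\]
The first assertion follows from \eqref{eq:fewhuge}.

Now let \(X\subseteq\mathcal O\) be arbitrary and put \(T=\varphi(e(X))\). If
\(h=0\), run the jobs of \(X\) serially. Assume that \(h\ge1\). List \(X\) in
any order, let \(X_2\) be the longest prefix with \(e(X_2)+e(H_2)\le T\), and
put \(X_1=X\setminus X_2\). We first ignore the server. On machine~2, run
\(X_2\) and then \(H_2\) from time \(0\). On machine~1, run \(H_1\) from time
\(0\) and \(X_1\) from time \(\max\{e(H_1),e(X_2)\}\). No two ordinary jobs
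overlap. If \(X_1\ne\varnothing\), then \(e(X_2)+e(H_2)>T-\lambda\), and
\(e(H)+e(X)\le2T\) gives \(e(H_1)+e(X_1)<T+\lambda\). Since also \(e(H_1)\le T\)
and \(e(X)\le T\), this tentative schedule has length at most \(T+\lambda\).

To remove the server conflicts, scan the jobs in order of their start times. On
reaching a job \(J\), postpone \(J\) and all later jobs by the least common
amount that makes the operations of \(J\) disjoint from those of the earlier
jobs. This preserves the order of the start times, and disjoint spans stay
disjoint. At most one earlier job \(J'\) is unfinished at the current start of
\(J\). The start times that \(J'\) forbids form four open intervals, of lengths
\(2s\), \(\sigma\), \(\sigma\), and \(2t\). The postponement is thus at most
\(4\sigma\) and is found in constant time.

At most \(h\) positive postponements occur at huge jobs. If one occurs at an
ordinary job \(J\), then \(J'\) is huge. Charge it to an operation of \(J'\)
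with which \(J\) was in conflict. After the postponement, \(J\) completes later
than this operation, and every later ordinary job starts only when \(J\) has
completed. Thus each of the \(2h\) operations of huge jobs is charged at most
once. The final makespan is at most
\[
T+\lambda+12h\sigma\le T+13h\lambda\le T+13E/q .\qedhere
\]
\end{proof}

\subsection{The approximation guarantee}

It remains to approximate \(Z^*\). The lengths of the ordinary jobs cannot all
be rounded in one direction, because carriers and nested jobs appear on opposite
sides of \eqref{eq:chain}. The proof of the next lemma, given in
Appendix~\ref{app:ordinary}, rounds in both directions at once.

\begin{lemma}[Ordinary jobs]
\label{lem:ordinary}
In time \(O(n\log n)+f(q)(\log E)^{O(1)}\), one can find a set
\(X\subseteq\mathcal O\) and a chain for \(\mathcal O\setminus X\) whose value
\(v\) satisfies
\[
\varphi(e(X))+v\le Z^*+5E/q .
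\]
\end{lemma}

\begin{theorem}[Approximation scheme]
\label{thm:scheme}
Consider problem \(P2,S1\mid s_j=s,\,t_j=t\mid C_{\max}\) with \(s\) and \(t\)
part of the input. For every \(\varepsilon\in(0,1]\), a feasible schedule with
\[
\boxed{C_{\max}\le(1+\varepsilon)C^*}
\]
can be computed deterministically in time
\(O(n\log n)+f(\lceil1/\varepsilon\rceil)(\log E)^{O(1)}\).
\end{theorem}

\begin{proof}
Sort and classify the jobs, partition \(H\), and apply
Lemma~\ref{lem:ordinary}. Concatenate three schedules: that of \(H\cup X\) from
Lemma~\ref{lem:separate}, that of \(\mathcal O\setminus X\) from
Lemma~\ref{lem:chain}, and a serial schedule of the medium jobs. The makespan is
at most
\[
\varphi(e(X))+\frac{13E}{q}+v+\frac Eq
\le Z^*+\frac{19E}{q}
\le C^*+\frac{22E}{q}.
\]
Since \(E\le2C^*\) and \(q\ge44/\varepsilon\), this is at most
\((1+\varepsilon)C^*\). Rounding the start times down makes the schedule
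integral.
\end{proof}

\citet[Theorem~2]{hw} proved that the decision problem is strongly NP-complete
when \(t=s\) is part of the input. As \(C^*\) is an integer not exceeding \(E\),
a fully polynomial scheme run with \(\varepsilon=1/(E+1)\) would solve it in
pseudo-polynomial time. The dependence on \(1/\varepsilon\) in
Theorem~\ref{thm:scheme} therefore cannot be made polynomial unless
\(\mathrm P=\mathrm{NP}\).

\section{Conclusion}
\label{sec:conclusion}

For two machines and a common loading--unloading time \(s\ge2\), the worst-case
ratio of LPT is exactly \(3/2\). Together with the result of \citet{jiang2015},
this determines the ratio for every integer \(s=t\): it is \(4/3\) at \(s=1\)
and constant from \(s=2\) on. Short jobs do raise the ratio, since without them
it stays below \(11/8\) \citep{hw}. For \(s\ge2\), the value \(3/2\) persists
when unloading is faster than loading. The problem itself admits an EPTAS for
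all common loading and unloading times.

Several questions remain. We have not determined \(\rL(s,t)\) for \(t>s\). The
function \(f\) in our scheme grows too quickly for practical use, so a simple
rule with a ratio below \(3/2\) would be of interest. Our results also leave
open the question of \citet{hw} whether the problem with fixed \(s=t\) can be
solved in pseudo-polynomial time.

\appendix

\section{Proof of the lemma on ordinary jobs}
\label{app:ordinary}

We prove Lemma~\ref{lem:ordinary}. Let \(m=|\mathcal O|\), and assume that
\(m\ge1\), since otherwise there is nothing to do. Put
\(K=\lambda/\sigma\le q^q\). All ordinary jobs have lengths in
\((\sigma,K\sigma]\), and \(m\sigma\le E\).

\subsection{Two-sided grouping}

Divide \((\sigma,K\sigma]\) into fewer than \(Kq\) half-open intervals of length
\(\sigma/q\). The jobs whose lengths lie in one such interval form a
\emph{bucket}. Sort each bucket by length and cut it into consecutive
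\emph{groups} of
\[
\gamma=\bigl\lceil m/(Kq)^2\bigr\rceil
\]
jobs, the last group possibly being smaller. There are at most \((Kq)^2+Kq\)
groups. For a group, and for every job in it, let \(e^-\) and \(e^+\) be the
smallest and the largest execution length in that group. For the sets \(N_i\)
and \(X\), the notation \(e^+\) means the sum over their jobs. Let \(\Omega\)
consist of \(0\) and the multiples of \(\sigma/q\) in \([\sigma,\lambda]\).

A \emph{robust solution} consists of a set \(X\subseteq\mathcal O\) and a
possibly empty chain for \(\mathcal O\setminus X\), with overlaps in \(\Omega\),
that satisfies the stronger inequalities
\begin{equation}
\max\{s,o_{i-1}\}+e^+(N_i)+\max\{t,o_i\}\le e^-(B_i).
\tag{A.1}\label{eq:robust}
\end{equation}
Its \emph{cost} is
\[
\varphi(e^+(X))+\sum_i\bigl(e^+(B_i)-o_i\bigr).
\]
This is at least \(\varphi(e(X))\) plus the value of the chain. Neither
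\eqref{eq:robust} nor the cost changes when two jobs of one group are exchanged.

\begin{lemma}
\label{lem:robust}
Some robust solution has cost at most \(Z^*+5E/q\).
\end{lemma}

\begin{proof}
Take a set \(X\) attaining \(Z^*\) and, by Lemma~\ref{lem:chain}, a chain of
value \(C^*(\mathcal O\setminus X)\). Round every overlap down to an element of
\(\Omega\). Since \(\sigma\in\Omega\), each overlap loses less than
\(\sigma/q\). The inequalities \eqref{eq:chain} remain valid, and the value
grows by at most \(E/q\).

Regard the position of each ordinary job as a \emph{slot}. A slot keeps the
length and the bucket of its job, as well as its role: nested, carrier, or
member of \(X\). We refill the slots bucket by bucket. Number the jobs of a
bucket \(1,\ldots,\ell\) in the order used for grouping, with lengths
\(z_1\le\cdots\le z_\ell\). Suppose that the bucket has \(a\) nested slots and
\(b\) carrier slots.
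\begin{itemize}
\item For \(\gamma\le i\le a\), put job \(i-\gamma+1\) into the \(i\)-th
shortest nested slot. This job has \(e^+\le z_i\), and the slot has length at
least \(z_i\).
\item For \(\gamma\le i\le b\), put job \(\ell-i+\gamma\) into the \(i\)-th
longest carrier slot. This job has \(e^-\ge z_{\ell-i+1}\), and the slot has
length at most \(z_{\ell-i+1}\).
\item Put the jobs \(a+1,\ldots,\ell-b\) into the slots of \(X\).
\end{itemize}
The three rules use disjoint sets of jobs. In each bucket, at most
\(2(\gamma-1)\) jobs are unused and at most \(\gamma-1\) carrier slots are
vacant.

Delete the vacant nested slots. Every filled carrier slot now satisfies
\eqref{eq:robust}. Next delete the vacant carrier slots one at a time. Each
time, release the jobs nested in the slot and replace its two overlaps by a
single zero. This only relaxes the inequalities of the neighbouring carriers. It
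does not increase the value of the chain, computed with slot lengths, because
the two overlaps sum to at most the length of the deleted slot. The jobs
released from one slot have a total \(e^+\) of at most \(\lambda\).

A job in a slot comes from the bucket of that slot, so its \(e^+\) exceeds the
slot length by at most \(\sigma/q\). Since \(\varphi\) is non-decreasing and
\(1\)-Lipschitz, passing from slot lengths to the values \(e^+\) adds at most
\(m\sigma/q\le E/q\) to the cost.

Finally, append each unused or released job to the chain as a carrier with zero
overlaps and no nested jobs. It satisfies \eqref{eq:robust} because
\(e^->\sigma\). This adds at most \(3(\gamma-1)\lambda\) per bucket, and in
total at most
\[
3Kq\cdot\frac{m}{(Kq)^2}\cdot K\sigma=\frac{3m\sigma}{q}\le\frac{3E}{q}.
\]
The three increases sum to at most \(5E/q\).
\end{proof}

\subsection{Computing a cheapest robust solution}

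Write \(e_g^-\) and \(e_g^+\) for the extreme lengths in group \(g\). A
\emph{configuration} \(\alpha\) consists of two overlaps
\(o_\alpha,o'_\alpha\in\Omega\), a carrier group \(g(\alpha)\), and a
non-negative integer \(\nu_{\alpha g}\) for each group \(g\), such that
\[
\max\{s,o_\alpha\}+\sum_g\nu_{\alpha g}e_g^++\max\{t,o'_\alpha\}
\le e_{g(\alpha)}^- .
\]
This inequality implies \(\sum_g\nu_{\alpha g}<K\). The configurations can
therefore be listed in a number of steps that depends only on \(q\). View
\(\alpha\) as an arc from \(o_\alpha\) to \(o'_\alpha\) in a directed multigraph
on \(\Omega\), with loops allowed. Up to exchanges within groups, the chain of a
robust solution is a closed walk that starts at \(0\).

Enumerate all sets \(A\) of configurations that are empty or whose arcs form a
weakly connected graph containing the vertex \(0\). For each \(A\), take integer
variables \(x_\alpha\ge1\) for \(\alpha\in A\), \(y_g\ge0\) for the groups, and
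\(z\). Here \(y_g\) counts the jobs of group \(g\) in \(X\). With
\(V=\sum_g e_g^+y_g\), solve
\[
\begin{aligned}
\text{minimise}\quad
&\frac z2+\sum_{\alpha\in A}\bigl(e_{g(\alpha)}^+-o'_\alpha\bigr)x_\alpha\\
\text{subject to}\quad
&\sum_{\alpha\in A:\,o_\alpha=o}x_\alpha
 =\sum_{\alpha\in A:\,o'_\alpha=o}x_\alpha
&&\text{for all }o\in\Omega,\\
&y_g+\sum_{\alpha\in A:\,g(\alpha)=g}x_\alpha
 +\sum_{\alpha\in A}\nu_{\alpha g}x_\alpha=|g|
&&\text{for all groups }g,\\
&z\ge2P,\qquad z\ge e(H)+V,\qquad z\ge2V .
\end{aligned}
\]
The least admissible \(z\) is the integer \(2\varphi(V)\). Every robust solution
gives a feasible point of the same cost, with \(A\) the set of configurations
that it uses. Conversely, at a feasible point with \(A\ne\varnothing\), the
multigraph with \(x_\alpha\) copies of each arc is connected and balanced. It
has an Euler tour from \(0\), with at most \(m\) arcs. Fill the configurations
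along the tour with jobs from the prescribed groups, and put the remaining jobs
into \(X\). For \(A=\varnothing\), put all ordinary jobs into \(X\). In both
cases we obtain a robust solution whose cost is at most the objective value. The
best of the programs thus yields a cheapest robust solution.

An integer linear program with \(d\) variables and encoding length \(L\) can be
solved in time \(f(d)L^{O(1)}\) \citep{lenstra1983,kannan1987}. The number of
our programs, and the numbers of their variables and constraints, are bounded in
terms of \(q\). After the objective is multiplied by \(2q\), all coefficients
are integers of \(O(\log E+q\log q)\) bits. Sorting, grouping, and filling one
Euler tour take \(O(n\log n)+f(q)\) further steps. Together with
Lemma~\ref{lem:robust}, this proves Lemma~\ref{lem:ordinary}.\qed

\end{document}
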